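# Learning Polynomials with Queries: Down to Agreement d/q over Every Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given black-box access to a function $f:F^n\to F$, where $|F|=q$, we wish to list the polynomials of degree $d<q$ that agree with $f$ on a $\delta$ fraction of the inputs. Goldreich, Rubinfeld and Sudan showed how to do so when $\delta=\Omega(\sqrt{d/q})$ and, for $d=1$, whenever $\delta>1/q$. We extend the latter result to every fixed degree. Over every finite field and for every $\epsilon=\delta-d/q>0$, the list has size polynomial in $1/\epsilon$ and can be found in time polynomial in $n$, $1/\epsilon$ and $\log q$. The threshold $d/q$ is optimal.

We also prove a higher-order Johnson bound for polynomials, which is useful when the degree grows. If $r\ge2$ and $\epsilon\ge 2(d/q)^{1-1/r}$, then the list has size at most $(2/\epsilon)^{\binom{d+r-2}{r-2}}$. This gives an algorithm for agreement $\Omega((d/q)^{1-1/r})$ in which, for fixed $r$, the exponent of $1/\epsilon$ is polynomial in $d$.

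**Key words.** Multivariate polynomials, noisy reconstruction, list decoding, Reed–Muller codes.

**AMS subject classifications.** 68Q32, 94B35

## 1. Introduction

Let $F=\mathrm{GF}(q)$. Write $\mathrm{agr}(f,g)$ for the fraction of inputs on which two functions agree, and for $f:F^n\to F$ put
$$\mathcal L(f,d,\epsilon)=\Big\{P\in F[x_1,\dots,x_n]:\ \deg P\le d,\ \ \mathrm{agr}(f,P)\ge \frac dq+\epsilon\Big\}.$$
Our subject is the *reconstruction problem* of Goldreich, Rubinfeld and Sudan [8]:

**Given:** An oracle for $f:F^n\to F$, a degree $1\le d<q$, and $0<\epsilon\le1$.

**Output:** With probability at least $2/3$, a list of polynomials that contains $\mathcal L(f,d,\epsilon)$ and is contained in $\mathcal L(f,d,\epsilon/2)$.

In learning terms, an adversary may corrupt nearly all values of a polynomial, and the learner must still find it. The algorithms of [8] give two different guarantees. For $d=1$ they handle every $\epsilon>0$ in time $\mathrm{poly}(n/\epsilon)$, whatever the field. For a fixed $d>1$ the time is again polynomial, but the agreement must be $\Omega(\sqrt{d/q})$. We show that the first guarantee holds in every fixed degree.

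### 1.1. Our Results

Let $K=\binom{n+d}{d}$ be the number of coefficients of a polynomial. The following hold over every finite field, for all $n$ and all $d<q$.

- **Every agreement above $d/q$** (Theorem 3.5). There is $c_d=2^{O(2^d)}$, depending on $d$ alone, such that $|\mathcal L(f,d,\epsilon)|\le(2/\epsilon)^{c_d}$. The reconstruction problem can be solved in time $(2/\epsilon)^{c_d}\,\mathrm{poly}(K,\log q)$.

- **A higher-order Johnson bound** (Theorem 5.2). For every integer $r\ge2$, if $\epsilon\ge2(d/q)^{1-1/r}$ then
$$|\mathcal L(f,d,\epsilon)|\le(2/\epsilon)^{\binom{d+r-2}{r-2}}.$$
The case $r=2$ is the Johnson bound, up to constants. The case $r=3$ gives $(2/\epsilon)^{d+1}$ at agreement of order $(d/q)^{2/3}$.

- **An algorithm for growing degree** (Theorem 3.6). For fixed $r\ge3$ and $\epsilon\ge4(d/q)^{1-1/r}$, the problem can be solved in time $(2/\epsilon)^{O(d^{r-1})}\,\mathrm{poly}(K,\log q)$.

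**Additional Remarks:**

1. At $\epsilon=0$ the list can be exponential in $n$, so the threshold in the first result cannot be lowered.
2. We do not determine the best exponent $c_d$. It is at least $d+1$.
3. In the range of the last two results, lists can be superpolynomial in $d$, $q$ and $1/\epsilon$. So no algorithm for this range is polynomial in all parameters.

The examples behind these remarks are known, and we recall them in Section 6.

### 1.2. A Coding Theory Perspective

The polynomials of degree at most $d$ form a Reed–Muller code of relative distance $1-d/q$. Our first result list-decodes this code up to $\epsilon$ below its distance, with a list size that depends on neither the length nor the alphabet.

The decoder of Section 3 is local. It represents each codeword in the list by an oracle machine that computes any requested coordinate. In the setting of the first result a machine makes $q^{O_d(1)}\epsilon^{-2}$ queries. In the setting of the third it makes $O(q^{2r+4})$ queries, whatever the degree.

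### 1.3. Related Previous Work

**Down to the Johnson bound:** The linear case is due to Goldreich and Levin [7] for $q=2$ and to [8] for all $q$. Sudan [16] and Guruswami and Sudan [12] treated univariate polynomials. Following Arora and Sudan [1], Sudan, Trevisan and Vadhan [17] made the running time for multivariate polynomials polynomial in $d$. Their algorithm needs agreement $\Omega(\sqrt{d/q})$. In that range it is faster than ours, and we simply call it.

**Fixed fields:** Gopalan, Klivans and Zuckerman [11] reached the minimum distance over $\mathrm{GF}(2)$ and conjectured that this is possible over every field. They also reduced the algorithmic question to that of bounding the list. Gopalan [9] settled $d=2$ over all fields, so our first result is claimed as new only for $d\ge3$. Bhowmick and Lovett [4] proved the conjecture for fixed prime fields, and Bhattacharyya and Bhowmick [3] for all fixed fields. These two proofs use higher-order Fourier analysis. They bound the list by a function of $q,d,\epsilon$ that is not shown to be polynomial in $q$ or in $1/\epsilon$.

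**Growing fields:** The closest earlier result is by Bhowmick and Lovett [5]. In characteristic greater than $d$, and for $\epsilon=q^{-s}$, they bound the list by $q^{c(d,s)}$, where $c(d,s)$ comes from a regularity argument. A bound polynomial in $1/\epsilon$ requires $c(d,s)$ to be linear in $s$. Theorem 4.4 gives $c(d,s)=(s+1)\,256^{2^d-1}$ in every characteristic, by an elementary proof. Theorem 5.2 gives exponents polynomial in $d$ for $\epsilon\ge 2(d/q)^{1-1/r}$ and fixed $r$.

**Reed–Solomon codes up to capacity:** Brakensiek, Chen, Putterman, Zhang and Zheng [6] and Jeronimo [14] recently decoded univariate polynomials over prime fields from agreement $d/q+\epsilon$, for constant $\epsilon$, in time $q^{O_\epsilon(1)}$. Our results allow $\epsilon$ to tend to zero as fast as a power of $q$, and place no condition on the characteristic.

**Borrowed techniques:** Our algorithm guesses the polynomial on a random subspace, extends the guess to one more point, and self-corrects. This scheme is from [11], which builds on [7, 1, 17]. Lowering the degree by subtracting a known restriction is also an established device [8, 11, 15]. The last step of Lemma 4.3 uses a variant of the Schwartz–Zippel lemma from [4, Claim 4.2]. The iteration in Theorem 5.2, which discards the points where all remaining candidates agree, resembles the erasure argument of Gopalan, Guruswami and Raghavendra [10]. The main new ingredients are Lemmas 4.3 and 5.1.

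### 1.4. Rest of this paper

Section 2 explains the plan. Section 3 presents the algorithm and analyzes it in terms of two combinatorial quantities. Section 4 bounds these quantities for every $\epsilon>0$, and Section 5 gives much better bounds for larger $\epsilon$. Section 6 discusses tightness.

**Notations:** The field is left implicit. Let $N_k(d,\epsilon)$ be the maximum of $|\mathcal L(g,d,\epsilon)|$ over $g:F^k\to F$, and let $N(d,\epsilon)=\sup_kN_k(d,\epsilon)$. Here $d=0$ is allowed, and $N(0,\epsilon)\le1/\epsilon$. Hyperplanes are affine. A *random affine map* $A:F^m\to F^n$ is $A(u)=a_0+\sum_i u_ia_i$, where the $a_i\in F^n$ are independent and uniform.

We use four standard facts.

- **(F1)** A nonzero polynomial of degree at most $d$ vanishes on at most a $d/q$ fraction of the points.
- **(F2)** If a polynomial of degree less than $q$ vanishes on a hyperplane $\{\ell=0\}$, then it is divisible by $\ell$.
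- **(F3)** For a random affine map $A:F^m\to F^n$ and $\theta>0$, we have $\Pr[\mathrm{agr}(f\circ A,g\circ A)<\mathrm{agr}(f,g)-\theta]\le1/(4\theta^2q^m)$.
- **(F4)** For such an $A$, if $P\ne0$ and $\deg P<q$, then $\Pr[P\circ A=0]\le q^{1-m}$.

Fact (F2) follows from (F1) applied on the hyperplane. Facts (F3) and (F4) follow from Chebyshev's inequality, since the values of $A$ are uniform and pairwise independent. For (F4), note that $P$ is nonzero on at least a $1/q$ fraction of the points.

## 2. Motivation to the algorithm

### 2.1. Extending from a hyperplane

Suppose that we know the target polynomial $P$ on a random subspace of small dimension and want $P(x)$. We can read $f$ on the span of the subspace and $x$, and list the polynomials close to it there. The known subspace is a hyperplane in this span. It identifies $P$ unless another member of the list coincides with $P$ on it. Subtracting $P$ leads to the following notion.

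**Definition 2.1.** A hyperplane of $F^k$ is *bad* for $(g,d,\epsilon)$ if some nonzero member of $\mathcal L(g,d,\epsilon)$ vanishes on it. Let $B(d,\epsilon)$ be the supremum of the number of bad hyperplanes, over all $k$ and all $g:F^k\to F$.

There are at least $q^k$ hyperplanes in $F^k$. So the extension works once $q^k$ is well above $B(d,\epsilon)$, even if the list is far longer than $q^k$. This lets us use the algorithm itself to bound the list.

### 2.2. Why few hyperplanes are bad

Suppose that a product $\ell R_\ell$ is close to $g$ for many affine functions $\ell$. Dividing by $\ell$ lowers the degree by one and costs at most $1/q$ in agreement. By induction, then, $R_\ell$ comes from a short list, although that list depends on $\ell$. We compare different $\ell$ on a random subspace on which they coincide. It turns out that many of the products have the form $\Phi(\ell(x),x)$ for a single polynomial $\Phi(t,x)$. When $t$ is independent of $x$, the agreement of $\Phi$ with $g$ is at most $d/q$. All but a few $\ell$ behave like an independent variable, so there cannot have been many.

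This induction squares the exponent at each degree. For larger $\epsilon$ we avoid it. The Johnson bound rests on the fact that two polynomials meet on at most a $d/q$ fraction of the points. By Bézout's theorem, $r$ polynomials meet on at most a $(d/q)^{r-1}$ fraction, unless their intersection has excess dimension. So when $\epsilon^r$ is well above $(d/q)^{r-1}$, many members of the list must coincide on one variety of small codimension. This limits both the list and the number of bad hyperplanes.

## 3. The algorithm

Fix $1\le d<q$ and $0<\epsilon\le1$. Suppose that $B\ge B(d,\epsilon/2)$ is finite, and let $m$ be the least integer with $q^m\ge16q(B+\epsilon^{-2})$. Thus
$$16q(B+\epsilon^{-2})\le q^m\le16q^2(B+\epsilon^{-2}).\tag{3.1}$$
For running times we also use a bound $L\ge\max_{0\le e\le d}N(e,\epsilon/2)$. Lemma 3.2 and Corollary 3.3 do not require such a bound.

### 3.1. The subroutines

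**Table-decode**$(g,e)$ receives the full table of $g:F^k\to F$ and a degree $e\le d$. If $k=0$ or $e=0$, its candidates are the $q$ constants. Otherwise write points as $(u,t)\in F^{k-1}\times F$, and do the following for each $\alpha\in F$ and each $p$ in Table-decode$(g(\cdot,\alpha),e)$.

1. Put $h(u,t)=(g(u,t)-p(u))/(t-\alpha)$ for $t\ne\alpha$, and $h(u,\alpha)=0$.
2. For each $R$ in Table-decode$(h,e-1)$, make $p+(t-\alpha)R$ a candidate.

The routine returns the distinct candidates whose agreement with $g$ is at least $e/q+\epsilon/2$.

**Lemma 3.1.** *Table-decode$(g,e)$ returns $\mathcal L(g,e,\epsilon/2)$, in time $q^{O(k)}(qL)^{O(d)}$.*

*Proof.* We use induction on $k+e$; the base cases are clear. Let $P\in\mathcal L(g,e,\epsilon/2)$. By averaging, $p=P(\cdot,\alpha)$ lies in $\mathcal L(g(\cdot,\alpha),e,\epsilon/2)$ for some $\alpha$. Write $P=p+(t-\alpha)R$ with $\deg R\le e-1$. Then $R=h$ wherever $P=g$ and $t\neq\alpha$. Hence $R\in\mathcal L(h,e-1,\epsilon/2)$, and $P$ is found.

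A call with parameters $(k,e)$ makes $q$ calls with $(k-1,e)$ and at most $qL$ calls with $(k,e-1)$. By induction there are at most $(3q)^k(3qL)^e$ calls in all. Each handles at most $qL^2$ candidates, at cost $q^{O(k+1)}$ apiece. □

For an affine map $A:F^m\to F^n$ and a point $x\in F^n$, define $A_x:F^{m+1}\to F^n$ by
$$A_x(u,t)=A(u)+t\,(x-A(0)).$$
Then $A_x(u,0)=A(u)$ and $A_x(0,1)=x$.

**Extend**$_{A,p}(x)$ computes $\mathcal L(f\circ A_x,d,\epsilon/2)$ by Table-decode. If exactly one member $p'$ satisfies $p'(\cdot,0)=p$, it returns $p'(0,1)$. Otherwise it returns $0$.

Call $A$ *good for $P$* if $P\circ A\in\mathcal L(f\circ A,d,\epsilon/2)$ and Extend$_{A,P\circ A}$ differs from $P$ on at most a $1/(4q^2)$ fraction of $F^n$.

**Lemma 3.2.** *For each $P\in\mathcal L(f,d,\epsilon)$, a random $A$ is good for $P$ with probability at least $1/2$.*

*Proof.* Choose $A$ and $x$ independently and uniformly. Then $A_x$ is a random affine map. Extend$_{A,P\circ A}(x)$ returns $P(x)$ unless one of two events occurs.

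The first is $P\circ A_x\notin\mathcal L(f\circ A_x,d,\epsilon/2)$. By (F3) it has probability at most $\epsilon^{-2}q^{-m-1}$.

The second is that some $p'\ne P\circ A_x$ in this list restricts to $P\circ A$ on $H_0=\{t=0\}$. In that case $p'-P\circ A_x$ shows that $H_0$ is bad for $(g,d,\epsilon/2)$, where $g=(f-P)\circ A_x$. Let $\pi$ be an independent uniform invertible affine map of $F^{m+1}$. Then $g\circ\pi$ has the same distribution as $g$, and $H_0$ is bad for $g\circ\pi$ exactly when $\pi(H_0)$ is bad for $g$. Since $\pi(H_0)$ is a uniform hyperplane, the second event has probability at most $Bq^{-m-1}$.

By (3.1), the two probabilities sum to at most $1/(16q^2)$. By Markov's inequality, the error rate of Extend$_{A,P\circ A}$ exceeds $1/(4q^2)$ for at most a quarter of the maps $A$. Finally, by (F3), $P\circ A\notin\mathcal L(f\circ A,d,\epsilon/2)$ with probability at most $\epsilon^{-2}q^{-m}\le1/4$. □

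**Corollary 3.3.** $N(d,\epsilon)\le2N_m(d,\epsilon/2)$.

*Proof.* Some $A$ is good for at least half of $\mathcal L(f,d,\epsilon)$. If two of these polynomials have the same restriction, then they differ on at most a $1/(2q^2)<1-d/q$ fraction of the points, and so they are equal. Hence restriction maps them injectively into $\mathcal L(f\circ A,d,\epsilon/2)$. □

**Correct**$_{A,p}(x)$ picks uniform $y,z\in F^n$ and returns
$$-\sum_{(s,t)\in F^2\setminus\{(0,0)\}}\mathrm{Extend}_{A,p}(x+sy+tz).$$
We have $\sum_{s\in F}s^i=0$ for $0\le i<q-1$, and $d<2(q-1)$. Hence $\sum_{(s,t)\in F^2}P(x+sy+tz)=0$ whenever $\deg P\le d$. Each point passed to Extend is uniform. So if $A$ is good for $P$, then for *every* $x$ the routine Correct$_{A,P\circ A}$ returns $P(x)$ with probability at least $3/4$. It makes at most
$$q^{m+3}\le16q^5(B+\epsilon^{-2})\tag{3.2}$$
queries to $f$.

### 3.2. The main routine

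Fix distinct $\alpha_0,\dots,\alpha_d\in F$. The $K$ points $(\alpha_{i_1},\dots,\alpha_{i_n})$ with $i_1+\dots+i_n\le d$ form an interpolating set for degree $d$.

**Reconstruct** has three steps.

1. Choose $\lceil\log_2(10L)\rceil$ random affine maps $A:F^m\to F^n$. For each $A$ and each $p$ in Table-decode$(f\circ A,d)$, form the machine Correct$_{A,p}$.
2. Evaluate each machine on the interpolating set, taking the most frequent answer among $O(\log(KL))$ runs at each point. Interpolate a polynomial of degree at most $d$.
3. Estimate the agreement of each resulting polynomial with $f$ from $O(\epsilon^{-2}\log(2L))$ random points. Output those whose estimate is at least $d/q+3\epsilon/4$.

**Lemma 3.4.** *Given $B$ and $L$, Reconstruct solves the reconstruction problem in time $\mathrm{poly}(K,B,1/\epsilon)\cdot(qL)^{O(d)}$.*

*Proof.* We have $|\mathcal L(f,d,\epsilon)|\le L$. By Lemma 3.2, except with probability $1/10$, Step 1 chooses a good map for every member of this list. By Chernoff bounds, Step 2 then recovers all members, except with probability $1/10$. Likewise, all estimates in Step 3 are within $\epsilon/4$ of the truth, except with probability $1/10$. The time bound follows from Lemma 3.1 and (3.1). □

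### 3.3. Analysis of the running time

We now insert the bounds of Sections 4 and 5. From the present section, their proofs use only (3.1) and Corollary 3.3.

To remove the dependence on $q$, we use the following theorem of Sudan, Trevisan and Vadhan [17]. There is an absolute constant $c_0\ge2$ such that, for $\delta>c_0\sqrt{d/q}$, a randomized algorithm outputs a list of randomized oracle machines that, with high probability, includes one computing each polynomial of degree at most $d$ that has agreement at least $\delta$ with $f$. The algorithm and the machines run in time $\mathrm{poly}(n,d,1/\delta,\log q)$.

If $\epsilon\ge c_0\sqrt{d/q}$, we interpolate and test these machines as in Steps 2 and 3. This solves the problem in time $\mathrm{poly}(K,1/\epsilon,\log q)$, and the list has size at most $2/\epsilon$ by Theorem 5.2 with $r=2$. In the next two proofs we may therefore assume that
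$$q<c_0^2d/\epsilon^2\le(2/\epsilon)^{O(\log 2d)}.\tag{3.3}$$

**Theorem 3.5.** *For each $d\ge1$ there is $c_d=2^{O(2^d)}$ such that the following holds for every prime power $q>d$, every $n$, every $f:F^n\to F$ and every $0<\epsilon\le1$. We have $|\mathcal L(f,d,\epsilon)|\le(2/\epsilon)^{c_d}$, and the reconstruction problem can be solved in time $(2/\epsilon)^{c_d}\,\mathrm{poly}(K,\log q)$.*

*Proof.* Let $a_d=256^{2^d-1}$. By Theorem 4.4 we may take $L=(2q/\epsilon)^{a_d}$ and $B=4q^{18+10a_{d-1}}\epsilon^{-2}$. Lemma 3.4 and (3.3) give both claims with $c_d=O(a_d\,d\log2d)$. □

**Theorem 3.6.** *Fix an integer $r\ge3$. For all $1\le d<q$, all $n$, and $4(d/q)^{1-1/r}\le\epsilon\le1$, the reconstruction problem can be solved in time $(2/\epsilon)^{O(d^{r-1})}\,\mathrm{poly}(K,\log q)$.*

*Proof.* By Theorem 5.2 and Lemma 5.3 we may take $L=(4/\epsilon)^{\binom{d+r-2}{r-2}}$ and $B=q^{2r-1}$. Apply Lemma 3.4 and (3.3). □

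Substituting these two values of $B$ in (3.2) gives the query bounds of Section 1.2.

## 4. Counting: Every Agreement above d/q

We argue by induction on the degree. In the next three lemmas, $1\le d<q$ and $0<\epsilon\le1$, and we assume that
$$M=q\cdot N(d-1,q^{-3})$$
is finite. Note that $M\ge q$, and that $M$ does not depend on $\epsilon$.

### 4.1. Dividing by an affine function

**Lemma 4.1.** *Let $g:F^k\to F$, and let $\ell$ be a nonconstant affine function. At most $M$ polynomials $R$ of degree at most $d-1$ satisfy $\mathrm{agr}(g,\ell R)\ge d/q-1/(2q^2)$.*

*Proof.* For $c\in F$, let $g_c$ equal $g/\ell$ off the hyperplane $\{\ell=0\}$ and $c$ on it. Given $R$, let $c$ be its most frequent value on the hyperplane. Then
$$\mathrm{agr}(g_c,R)\ge\Big(\frac dq-\frac1{2q^2}-\frac1q\Big)+\frac1{q^2}\ge\frac{d-1}q+\frac1{q^3}.$$
So $R$ lies in one of the $q$ lists $\mathcal L(g_c,d-1,q^{-3})$. □

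**Lemma 4.2.** $N_k(d,\epsilon)\le(qM)^k$.

*Proof.* Clearly $N_0(d,\epsilon)\le1$. As in Lemma 3.1, each $P\in\mathcal L(g,d,\epsilon)$ has the form $p+(t-\alpha)R$ with $p\in\mathcal L(g(\cdot,\alpha),d,\epsilon)$. There are at most $qN_{k-1}(d,\epsilon)$ choices of $(\alpha,p)$. For each of them, Lemma 4.1 applied to $g-p$ leaves at most $M$ choices of $R$. □

### 4.2. The number of bad hyperplanes

**Lemma 4.3.** $B(d,\epsilon)\le q^{18}M^2/\epsilon^2$.

*Proof.* Fix $g:F^k\to F$ with at least one bad hyperplane. From each parallel class that contains a bad hyperplane, choose one bad hyperplane and an affine function $\ell$ defining it. Let $S$ be the set of chosen functions. There are at most $q|S|$ bad hyperplanes, and $\ell-\ell'$ is nonconstant for distinct $\ell,\ell'\in S$.

By (F2), for each $\ell\in S$ we can fix $R_\ell\ne0$ of degree at most $d-1$ with $\ell R_\ell\in\mathcal L(g,d,\epsilon)$. Call $\ell,\ell'$ *compatible* if they are equal or if $\ell-\ell'$ divides $R_\ell-R_{\ell'}$.

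**Step 1: a large set in which most pairs are compatible.** Let $w$ be the least integer with $q^w\ge q^7M$, and put $C=q^{w+1}M\le q^9M^2$. Choose a random affine map $A:F^w\to F^k$. Call $\ell\in S$ *typical* if $\ell\circ A$ is nonconstant and
$$\mathrm{agr}\big(g\circ A,(\ell R_\ell)\circ A\big)\ge d/q-1/(2q^2).$$
By (F3), each $\ell$ fails to be typical with probability at most $q^{-w}+q^{4-w}\le1/2$.

Give each typical $\ell$ the *color* $(\ell\circ A,\ R_\ell\circ A)$. There are at most $q^{w+1}$ values of the first entry, and by Lemma 4.1 each allows at most $M$ values of the second. So at most $C$ colors occur. Summing over the color classes $T$ and using the Cauchy–Schwarz inequality, we get
$$\mathbf E\sum_T|T|^2\ge\frac{|S|^2}{4C}.\tag{4.1}$$

Now fix an incompatible pair $\ell,\ell'$. For them to receive the same color we first need $(\ell-\ell')\circ A=0$, which has probability $q^{-w-1}$. Conditioned on this, $A$ is a random affine map into the hyperplane $\{\ell=\ell'\}$. By (F2), $R_\ell-R_{\ell'}$ is not identically zero on that hyperplane. By (F4), the conditional probability that $(R_\ell-R_{\ell'})\circ A=0$ is at most $q^{1-w}$. Thus, if $Y_T$ is the number of ordered incompatible pairs in $T$,
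$$\mathbf E\sum_TY_T\le|S|^2q^{-2w}\le\frac{|S|^2}{q^6C}.\tag{4.2}$$

By (4.1) and (4.2), some $A$ satisfies $\sum_T(|T|^2-2q^2Y_T)\ge|S|^2/(8C)$. Since $\sum_T|T|\le|S|$, one of its classes has $|T|^2-2q^2Y_T\ge|T||S|/(8C)$. For this class,
$$|T|\ge\frac{|S|}{8C}\qquad\text{and}\qquad Y_T\le\frac{|T|^2}{2q^2}.\tag{4.3}$$

We shall show that $|T|\le2q^4/\epsilon^2$. This suffices, because then
$$q|S|\le8qC|T|\le16q^{14}M^2/\epsilon^2\le q^{18}M^2/\epsilon^2.$$
In proving it we may assume that $|T|\ge2q^4$.

**Step 2: one polynomial accounts for half of $T$.** Call a tuple $(\ell_0,\dots,\ell_d)\in T^{d+1}$ *admissible* if its entries are distinct and pairwise compatible, and no three lie on a line in the vector space of affine functions. By (4.3) and $d+1\le q$, a uniform tuple fails to be admissible with probability at most
$$\binom{d+1}2\Big(\frac1{2q^2}+\frac1{|T|}\Big)+\binom{d+1}3\frac q{|T|}\le\frac12.$$
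Fix $\ell_1,\dots,\ell_d$ such that the set $T'$ of those $\ell_0$ that complete them to an admissible tuple has $|T'|\ge|T|/2$.

We construct polynomials $\Psi_0,\dots,\Psi_d$ in $(t,x)$, of total degree at most $d-1$, such that
$$\Psi_j(\ell_i(x),x)=R_{\ell_i}(x)\qquad(1\le i\le j).$$
Start with $\Psi_0=0$. Given $\Psi_j$, take any $\ell\in\{\ell_{j+1},\dots,\ell_d\}\cup T'$. For $1\le i\le j$, compatibility gives
$$R_\ell-\Psi_j(\ell,x)\equiv R_{\ell_i}-\Psi_j(\ell_i,x)=0\pmod{\ell-\ell_i}.$$
The polynomials $\ell-\ell_i$ have degree one, and by admissibility no two are proportional. Unique factorization therefore gives
$$R_\ell-\Psi_j(\ell,x)=E_{j,\ell}(x)\prod_{i=1}^j(\ell-\ell_i),\tag{4.4}$$
where $E_{j,\ell}$ is zero or has degree at most $d-1-j$. For $j<d$, the polynomial
$$\Psi_{j+1}=\Psi_j+E_{j,\ell_{j+1}}(x)\prod_{i=1}^j(t-\ell_i(x))$$
has the required properties. For $j=d$, the degree bound in (4.4) forces $E_{d,\ell}=0$ for every $\ell\in T'$. So $\Phi(t,x)=t\,\Psi_d(t,x)$ satisfies
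$$\Phi(\ell(x),x)=\ell(x)R_\ell(x)\qquad\text{for all }\ell\in T'.\tag{4.5}$$

**Step 3: one polynomial accounts for few $\ell$.** The polynomial $\Phi$ is nonzero by (4.5), is divisible by $t$, and has total degree at most $d$. Let $e\ge1$ be its degree in $t$. The coefficient of $t^e$ vanishes on at most a $(d-e)/q$ fraction of the points $x$. At every other $x$, the equation $\Phi(t,x)=g(x)$ has at most $e$ solutions $t$. Hence
$$\Pr_{t,x}[\Phi(t,x)=g(x)]\le d/q.$$

Let $\lambda$ be uniform among the $q^{k+1}$ affine functions on $F^k$. Its values are uniform and pairwise independent. So the agreement of $x\mapsto\Phi(\lambda(x),x)$ with $g$ has mean at most $d/q$ and variance at most $(d/q)q^{-k}$. By Chebyshev's inequality, at most $d/\epsilon^2$ functions $\lambda$ give agreement $d/q+\epsilon$ or more. By (4.5), every member of $T'$ does. Thus $|T|\le2d/\epsilon^2\le 2q^4/\epsilon^2$, as required. □

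### 4.3. Completing the induction

**Theorem 4.4.** *Let $a_d=256^{2^d-1}$. For all $0\le d<q$ and $0<\epsilon\le1$,*
$$N(d,\epsilon)\le(q/\epsilon)^{a_d}.$$
*If $d\ge1$, then also $B(d,\epsilon)\le q^{18+10a_{d-1}}\epsilon^{-2}$.*

*Proof.* The case $d=0$ is clear. Let $d\ge1$ and $a=a_{d-1}$. By induction, $M\le q^{1+4a}\le q^{5a}$, so Lemma 4.3 gives the bound on $B(d,\epsilon)$.

We may therefore use Corollary 3.3 with $B=4q^{18+10a}\epsilon^{-2}$. By (3.1),
$$q^m\le80\,q^{20+10a}\epsilon^{-2}\le(q/\epsilon)^{37a}.$$
By Corollary 3.3 and Lemma 4.2,
$$N(d,\epsilon)\le2(qM)^m\le2q^{6am}\le2(q/\epsilon)^{222a^2}\le(q/\epsilon)^{256a^2}.$$
Finally, $256a_{d-1}^2=a_d$. □

## 5. Counting: A Higher-Order Johnson Bound

Throughout this section, $1\le d<q$, $r\ge2$ is an integer, and
$$2(d/q)^{1-1/r}\le\epsilon\le1.\tag{5.1}$$
Varieties are taken over the algebraic closure $\bar F$. The degree of an affine variety is that of its projective closure. We use three standard facts.

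- **(G1)** Let $Z$ be an irreducible affine or projective variety, and let $X$ be a hypersurface of degree at most $e$ that does not contain it. Every component of $Z\cap X$ has dimension $\dim Z-1$, and their degrees sum to at most $e\deg Z$. If $Z$ is projective and $\dim Z\ge1$, the intersection is nonempty [13, Section I.7].
- **(G2)** An irreducible $Z\subseteq\bar F^n$ contains at most $\deg Z\cdot q^{\dim Z}$ points of $F^n$.
- **(G3)** Let $s\le n$. Given finitely many nonempty open subsets of irreducible varieties of codimension at most $s$ in $\bar F^n$, some affine subspace of dimension $s$ meets all of them.

For (G2), choose a coordinate that is nonconstant on $Z$, set it to each element of $F$, and apply (G1) and induction. For (G3), a generic subspace meets the projective closure of each variety, and it meets the complement of the open subset in that closure in smaller dimension.

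### 5.1. Many polynomials coincide on one variety

**Lemma 5.1.** *Let $g:F^n\to F$ and $U\subseteq F^n$. Consider a finite nonempty family of polynomials of degree at most $d$, with repetitions allowed, each agreeing with $g$ on at least $\epsilon q^n$ points of $U$. Then there are*

- *an irreducible variety $Z\subseteq\bar F^n$ of codimension at most $r-2$ and degree at most $d^{r-2}$,*
- *a point $x\in Z\cap U$, and*
- *a subfamily comprising at least an $\epsilon/2$ fraction of the family,*

*such that the members of the subfamily coincide on $Z$ and take the value $g(x)$ at $x$.*

*Proof.* Suppose not. Draw $Q_1,\dots,Q_r$ independently and uniformly from the family. Let $\mathcal C_1=\{\bar F^n\}$. To form $\mathcal C_{j+1}$, discard each $Z\in\mathcal C_j$ on which $Q_{j+1}-Q_1$ vanishes identically, and replace every other $Z$ by the components of $Z\cap\{Q_{j+1}=Q_1\}$.

By (G1), the members of $\mathcal C_j$ have codimension $j-1$, and their degrees sum to at most $d^{j-1}$. By (G2),
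$$\text{the members of }\mathcal C_r\text{ cover at most a }(d/q)^{r-1}\text{ fraction of }F^n.\tag{5.2}$$

For $x\in U$, let $\mu(x)$ be the fraction of the family that takes the value $g(x)$ at $x$. Put $\mu(x)=0$ off $U$. Then $\mathbf E_{x\in F^n}\,\mu(x)\ge\epsilon$.

Fix $x\in U$. Let $\mathcal E_j$ be the event that $Q_1(x)=\dots=Q_j(x)=g(x)$ and $x$ lies in a member of $\mathcal C_j$. Then $\Pr[\mathcal E_1]=\mu(x)$. Let $j<r$, condition on values $Q_1,\dots,Q_j$ for which $\mathcal E_j$ holds, and pick $Z\in\mathcal C_j$ containing $x$. By our supposition, $Q_{j+1}$ coincides with $Q_1$ on $Z$ with probability less than $\epsilon/2$. If it does not coincide, and $Q_{j+1}(x)=g(x)$, then $\mathcal E_{j+1}$ holds. Hence
$$\Pr[\mathcal E_r]\ge\phi(\mu(x)),\qquad\text{where }\ \phi(y)=y\cdot\max\{y-\epsilon/2,\,0\}^{r-1}.$$

The function $\phi$ is convex and nondecreasing on $[0,\infty)$, and $\phi(0)=0$. By Jensen's inequality and (5.1), the expected fraction of $F^n$ covered by $\mathcal C_r$ is at least
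$$\phi(\epsilon)=2(\epsilon/2)^r\ge2(d/q)^{r-1}.$$
This contradicts (5.2). □

### 5.2. The size of the list

**Theorem 5.2.** *Under (5.1), $N(d,\epsilon)\le(2/\epsilon)^{\binom{d+r-2}{r-2}}$.*

*Proof.* Let $\mathcal L_0=\mathcal L(f,d,\epsilon)$ be nonempty. While $|\mathcal L_j|\ge2$, proceed as follows.

Let $U_j$ be the set of points of $F^n$ at which the members of $\mathcal L_j$ do not all take the same value. By (F1), its complement has density at most $d/q$. So every member agrees with $f$ on at least $\epsilon q^n$ points of $U_j$. Lemma 5.1 gives an irreducible variety $Z_j$ of codimension at most $r-2$ that meets $U_j$. It also gives a set $\mathcal L_{j+1}\subseteq\mathcal L_j$ whose members coincide on $Z_j$, with
$$|\mathcal L_{j+1}|\ge(\epsilon/2)|\mathcal L_j|.$$
Since $Z_j$ meets $U_j$, some difference $D_j$ of two members of $\mathcal L_j$ is not identically zero on $Z_j$. In particular $\mathcal L_{j+1}\ne\mathcal L_j$.

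The process therefore stops, after $J$ steps say, with $|\mathcal L_J|=1$. Thus $|\mathcal L_0|\le(2/\epsilon)^J$, and it remains to bound $J$.

By (G3), some affine subspace $\Lambda\subseteq\bar F^n$ of dimension $\min\{n,r-2\}$ contains, for each $j<J$, a point $z_j\in Z_j$ with $D_j(z_j)\ne0$. For $i<j$, the members of $\mathcal L_j$ coincide on $Z_i$, so $D_j(z_i)=0$. The matrix $(D_j(z_i))$ is thus triangular with nonzero diagonal. Hence the restrictions of $D_0,\dots,D_{J-1}$ to $\Lambda$ are linearly independent. They are polynomials of degree at most $d$ in at most $r-2$ variables, so $J\le\binom{d+r-2}{r-2}$. □

### 5.3. The number of bad hyperplanes

**Lemma 5.3.** *Under (5.1), $B(d,\epsilon)\le q^{2r-1}$.*

*Proof.* Fix $g:F^k\to F$ with at least one bad hyperplane. If $k\le r-2$, there are at most $q^{r-1}$ hyperplanes in all. So assume that $k\ge r-1$.

For each bad hyperplane $H$, choose a nonzero $Q_H\in\mathcal L(g,d,\epsilon)$ that vanishes on $H$. By (F2), it vanishes on the points of $H$ over $\bar F$ as well. By (F1), it agrees with $g$ on at least $\epsilon q^k$ points of $U=\{g\ne0\}$.

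Apply Lemma 5.1 to the family $(Q_H)$. We obtain a variety $Z$, with $\dim Z\ge1$, and a set $\mathcal H$ comprising at least an $\epsilon/2$ fraction of the bad hyperplanes. The $Q_H$ with $H\in\mathcal H$ all coincide on $Z$ with one of them, say $Q$, and $Q$ is not identically zero on $Z$.

Pass to projective closures. Let $x_0=0$ be the hyperplane at infinity, and let $Q^h$ be the homogenization of $Q$. By (G1), the set
$$W=\bar Z\cap\{x_0Q^h=0\}$$
has at most $(d+1)d^{r-2}\le q^{r-1}$ components, each of dimension $\dim Z-1$. For $H\in\mathcal H$, every point of $\bar H\cap\bar Z$ is at infinity or is a zero of $Q$. So $\bar H\cap\bar Z\subseteq W$, and by (G1) the hyperplane $\bar H$ contains a component of $W$.

Each component has codimension at most $r-1$. The linear forms over $F$ that vanish on it therefore form a space of dimension at most $r-1$, and it lies in at most $q^{r-1}$ hyperplanes defined over $F$. Hence $|\mathcal H|\le q^{2r-2}$. The lemma follows, since (5.1) gives $2/\epsilon\le q$. □

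## 6. On the tightness of the bounds

The first two parts of the next proposition are folklore. The third is a case of the construction of Ben-Sasson, Kopparty and Radhakrishnan [2].

**Proposition 6.1.** *Let $1\le d<q$.*

1. *At least $q^{n-1}$ polynomials of degree $d$ have agreement $d/q$ with the zero function on $F^n$.*
2. *$N(d,1/q)\ge\binom q{d+1}$.*
3. *If $q=2^{10j}$ and $d=2^{5j}$, then some $f:F\to F$ has agreement $(d/q)^{3/5}$ with at least $2^{j^2}$ polynomials of degree at most $d$.*

*Proof.* (1) Fix distinct $\alpha_1,\dots,\alpha_d\in F$, and take $\prod_i(\ell-\alpha_i)$ for each $\ell=x_1+b_2x_2+\dots+b_nx_n$. The top-degree part $\ell^d$ determines $\ell$, so these polynomials are distinct.

(2) Take $f(x)=x^{d+1}$ and the polynomials $f(x)-\prod_{\alpha\in D}(x-\alpha)$, where $D\subseteq F$ and $|D|=d+1$.

(3) The field has at least $2^{21j^2}$ subspaces $V$ of dimension $7j$ over $\mathrm{GF}(2)$. For each of them,
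$$\prod_{v\in V}(x-v)=x^{2^{7j}}+\sum_{i<7j}b_ix^{2^i}$$
for some $b_i\in F$. The coefficients with $5j<i<7j$ take at most $2^{20j^2}$ joint values. So at least $2^{j^2}$ of these products share the same part $f$ above degree $d$. For each of them, $f-\prod_{v\in V}(x-v)$ has degree at most $d$ and agrees with $f$ on $V$, which has density $2^{-3j}=(d/q)^{3/5}$. □

Part 1 shows that Theorem 3.5 has the best possible threshold. Part 2, with $q\to\infty$, shows that its exponent must be at least $d+1$. For large $j$, Part 3 lies in the range of Theorem 3.6 for every $r\ge3$, so the running time there cannot be made polynomial in $d$, $q$ and $1/\epsilon$. Whether $c_d=O(d)$ can be achieved at every agreement above $d/q$ remains open.
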